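\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\id}{\operatorname{id}}
\newcommand{\half}{\tfrac12}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{cpf}{\begin{trivlist}\item[]{\em Proof of Claim.}}{\hspace*{\stretch{1}}$\diamond$\end{trivlist}}
\numberwithin{equation}{section}

\begin{document}

\title{An extreme function with three values,\\ and the possible ranges of extreme functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
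The everywhere discontinuous extreme function that Basu, Conforti and Di Summa found for the single-row infinite group model takes only rational values. We ask which sets of numbers can be the range of an extreme function, and give a complete answer, both for extreme functions and for facets. A finite subset of $[0,1]$ occurs if and only if it contains $0$ and $1/2$, is symmetric about $1/2$, and the Cauchy equation restricted to it has only linear solutions. In particular, there is a facet whose only values are $0$, $1/2$ and $1$. An extreme function with three values must be discontinuous everywhere, whereas five values are attained by a step function.
\end{abstract}

\section{Introduction}

Fix $b\in(0,1)$, and write $x\equiv x'$ when $x-x'\in\Z$. The single-row infinite group model $I_b$ of Gomory and Johnson~\cite{GJ} consists of the finitely supported functions $y:\R\to\Z_+$ with $\sum_x y(x)x\equiv b$. A function $\pi:\R\to\R_+$ is \emph{valid} if
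\begin{equation}\label{eq:cut}
\sum_{x\in\R}\pi(x)y(x)\ge1\qquad\text{for all }y\in I_b.
\end{equation}
Nonnegativity is part of the definition here; see~\cite{structure} for a justification and~\cite{light} for a survey.

A valid function $\pi$ is \emph{minimal} if no other valid function lies below it, and \emph{extreme} if it is not the average of two distinct valid functions. It is a \emph{facet} if no other valid function satisfies \eqref{eq:cut} with equality at every $y\in I_b$ at which $\pi$ does. Facets are extreme, and extreme functions are minimal~\cite{light}. We use the description of minimal functions from~\cite{GJ} in the following form.

\begin{theorem}\label{th:minimal}
A function $\pi:\R\to\R_+$ is minimal if and only if:
\begin{itemize}
\item $\pi(0)=0$ and $\pi$ is periodic modulo $1$;
\item $\pi(x)+\pi(b-x)=1$ for all $x$ (symmetry);
\item $\pi(x_1)+\pi(x_2)+\pi(x_3)\ge1$ whenever $x_1+x_2+x_3=b$.
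\end{itemize}
\end{theorem}

For a symmetric function the last condition is equivalent to subadditivity. Call a set $V\subseteq[0,1]$ \emph{admissible} if it contains $0$ and $\half$ and satisfies $V=1-V$. Since $\pi(b/2)=\half$, the range of a minimal function is admissible.

\paragraph{The values of an extreme function.}
Much is known about the slopes of extreme functions: for instance, their number is unbounded~\cite{slopes}. The values, which are the coefficients of the cut \eqref{eq:cut}, seem to have received no comparable attention. For a continuous minimal function there is nothing to ask, as the range is $[0,1]$. The discontinuous piecewise linear extreme functions that we know of (see~\cite{DRLM,compendium}) have a nonconstant piece, so their range contains an interval. The same holds for the extreme function of K\"oppe and Zhou~\cite{KZ} that is discontinuous throughout two intervals.

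The function of Basu, Conforti and Di Summa~\cite{BCD} is different. It is built from a Hamel basis, its graph is dense in $\R\times[0,1]$, and its range is the countable set $\Q\cap[0,1]$. This suggests a question: \emph{which sets are ranges of extreme functions?} To our knowledge, it was not even known whether the range can be finite.

The answer is a condition that involves the set alone. For an admissible set $V$, let $K(V)$ be the set of functions $f:V\to\R_+$ such that, for all $u,v,w\in V$,
\[
f(0)=0,\qquad f(v)+f(1-v)=1,\qquad f(u)+f(v)+f(w)\ge1\ \text{ if }u+v+w\ge1 .
\]
These conditions are a covering analogue of those that define maximal dual-feasible functions~\cite{DFF}. The set $K(V)$ is convex and contains the identity map $\id$. We say that $V$ is \emph{rigid} if $\id$ is an extreme point of $K(V)$. We say that $V$ is \emph{strongly rigid} if $\id$ is the only member of $K(V)$ that solves the restricted Cauchy equation
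\begin{equation}\label{eq:cauchy}
f(u)+f(v)=f(u+v)\qquad\text{whenever }u,\ v,\ u+v\in V .
\end{equation}

\begin{theorem}\label{th:main}
For every $b$ and every set $V\subseteq\R$:
\begin{enumerate}[(i)]
\item $V$ is the range of an extreme function if and only if it is admissible and rigid;
\item $V$ is the range of a facet if and only if it is admissible and strongly rigid.
\end{enumerate}
In both cases the function can be chosen so that its graph is dense in $\R\times V$ and it equals $\half$ almost everywhere. It can moreover be chosen Borel if and only if $V$ is an analytic set.
\end{theorem}

Thus the possible ranges depend neither on $b$ nor on whether Lebesgue measurability is required. They include every admissible set that is dense in $[0,1]$, and the middle-thirds Cantor set with the point $\half$ added (Example~\ref{ex:sets}). For finite sets the criterion is a rank computation.

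\begin{cor}\label{cor:finite}
For a finite admissible set $V$ the following are equivalent:
\begin{enumerate}[(a)]
\item $V$ is the range of an extreme function;
\item $V$ is the range of a Borel facet;
\item the identity is the only solution $f:V\to\R$ of \eqref{eq:cauchy} with $f(1)=1$.
\end{enumerate}
Such a set consists of rational numbers. An extreme function with exactly $k$ values exists if and only if $k$ is odd and $k\ge3$.
\end{cor}

The functions that we construct for Theorem~\ref{th:main} are discontinuous everywhere, like the one in~\cite{BCD}. For some ranges this cannot be avoided.

\begin{theorem}\label{th:few}
For every $b$ there is a facet with three values, and every extreme function with three values is discontinuous everywhere. An extreme function with a point of continuity takes at least five values, and for every $b$ there is a piecewise constant facet with exactly five.
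\end{theorem}

Section~\ref{sec:rigid} proves that the conditions of Theorem~\ref{th:main} are necessary and gives examples. Section~\ref{sec:few} proves Theorem~\ref{th:few} by explicit formulas. Section~\ref{sec:construction} contains the general construction.

\section{Additivities, rigid sets and a necessary condition}\label{sec:rigid}

For a minimal function $\pi$, let $E(\pi):=\{(x,y):\pi(x)+\pi(y)=\pi(x+y)\}$. We need four known facts.

\begin{enumerate}[(F1)]
\item If a minimal function $\pi$ is the average of valid functions $\pi_1,\pi_2$, then each $\pi_i$ is minimal and $E(\pi)\subseteq E(\pi_i)$ \cite[Lemma~2.11]{light}.
\item A minimal function $\pi$ is a facet if and only if it is the only minimal function $\pi'$ with $E(\pi)\subseteq E(\pi')$ \cite[Theorem~4.4]{KZ}.
\item If $\pi'$ is bounded and $\pi'(x)+\pi'(y)=\pi'(x+y)$ on a product $U\times U'$ of proper closed intervals, then $\pi'$ is affine on $U$ (the Interval Lemma, \cite[Lemma~4.1]{light}).
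\item There is an additive function $\theta:\R\to\R$, not identically zero, with $\theta(1)=\theta(b)=0$. The graph of any such function is dense in $\R^2$ \cite{AD}.
\end{enumerate}

Both of our everywhere discontinuous constructions rest on the next observation. Compare Claim~1 in~\cite{BCD}, where it is applied to a set of zeros that is a group.

\begin{lemma}\label{lem:zero}
Let $\pi,\pi'$ be minimal with $E(\pi)\subseteq E(\pi')$, and let $\pi(s)=0$. Then $\pi'(s)=0$. Moreover, $\pi'(x+s)=\pi'(x)$ for every $x$ with $\pi(x+s)=\pi(x)$.
\end{lemma}

\begin{proof}
By subadditivity $\pi(ks)=0$, and hence $(ks,s)\in E(\pi)$, for all integers $k\ge1$. Therefore $k\pi'(s)=\pi'(ks)\le1$ for all $k$, and $\pi'(s)=0$. If $\pi(x+s)=\pi(x)$, then $(x,s)\in E(\pi)\subseteq E(\pi')$.
\end{proof}

\begin{prop}\label{prop:necessary}
The range of an extreme function is rigid, and the range of a facet is strongly rigid.
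\end{prop}

\begin{proof}
Let $\pi$ be minimal with range $V$. By Theorem~\ref{th:minimal}, $f\circ\pi$ is minimal for every $f\in K(V)$. The map $f\mapsto f\circ\pi$ is affine and injective, and sends $\id$ to $\pi$. This gives the first statement. If $f$ solves \eqref{eq:cauchy}, then $E(\pi)\subseteq E(f\circ\pi)$, and the second statement follows from (F2).
\end{proof}

Let $V$ be admissible and $h:V\to\R$. If $\id+h$ and $\id-h$ both belong to $K(V)$, then $h(0)=0$ and
\begin{equation}\label{eq:pert}
|h(u)+h(v)+h(w)|\le u+v+w-1\qquad\text{for all }u,v,w\in V\text{ with }u+v+w\ge1 .
\end{equation}
Conversely, assume $h(0)=0$ and \eqref{eq:pert}. The triples $(0,v,1-v)$, $(0,u,1-v)$ and $(u,v,1-u-v)$ show in turn that $h(1-v)=-h(v)$, that $h$ is $1$-Lipschitz, and that $h$ solves \eqref{eq:cauchy}. In particular $|h(v)|\le v$, and $\id\pm h\in K(V)$. So $V$ is rigid exactly when $h=0$ is the only solution of \eqref{eq:pert} with $h(0)=0$. It also follows that strongly rigid sets are rigid.

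\begin{prop}\label{prop:finite}
For a finite admissible set, rigidity, strong rigidity and condition (c) of Corollary~\ref{cor:finite} are equivalent.
\end{prop}

\begin{proof}
Clearly (c) implies strong rigidity, which implies rigidity. Suppose that $f\ne\id$ solves \eqref{eq:cauchy} with $f(1)=1$, and put $h:=f-\id$. Then $h(0)=0$, and $h(u)+h(v)+h(w)=h(1)=0$ whenever $u+v+w=1$. In the finitely many remaining cases of \eqref{eq:pert} the right-hand side is positive. Hence a small nonzero multiple of $h$ satisfies \eqref{eq:pert}, and the set is not rigid.
\end{proof}

Corollary~\ref{cor:finite} follows from this proposition and Theorem~\ref{th:main}. Indeed, the unique solution of a linear system with integer coefficients is rational. A finite admissible set has odd cardinality, and for odd $k\ge3$ the set $\{j/(k-1):0\le j\le k-1\}$ is admissible and satisfies (c).

\begin{example}\label{ex:sets}
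\begin{enumerate}[(1)]
\item For $0<a<\half$, the set $\{0,a,\half,1-a,1\}$ is rigid only for $a=\frac14$ and $a=\frac13$. For other values of $a$, \eqref{eq:cauchy} imposes no condition on $f(a)$ except $f(a)+f(1-a)=1$.

\item An admissible set $V$ that is dense in $[0,1]$ is rigid. A solution $h$ of \eqref{eq:pert} with $h(0)=0$ extends continuously to $[0,1]$. The extension satisfies \eqref{eq:pert} on $[0,1]$, because every triple with sum at least $1$ is a limit of triples from $V$ with sum greater than $1$. Thus $h$ is additive and continuous, and $h(1)=0$ gives $h=0$.

Suppose in addition that $1$ and the elements of $V\cap(0,\half)$ are linearly independent over $\Q$. Then no three nonzero elements of $V$ have sum $1$. So the member of $K(V)$ that equals $\half$ on $V\setminus\{0,1\}$ solves \eqref{eq:cauchy}. Such a set is the range of an extreme function but not of a facet.

\item Let $C$ be the middle-thirds Cantor set. Then $V=C\cup\{\half\}$ is strongly rigid. To see this, let $f\in K(V)$ solve \eqref{eq:cauchy}. The triples $(0,u,1-v)$ show that $f$ is nondecreasing. By induction on $j$, $f$ fixes $3^{-j}$ and $2\cdot3^{-j}$, and hence it fixes all finite sums of distinct numbers $2\cdot3^{-j}$, $j\ge1$. For each $k$, any $c\in C$ is such a sum plus an element of $C\cap[0,3^{-k}]$. Therefore $|f(c)-c|\le3^{-k}$ for all $k$. Finally $f(\half)=\half$ by symmetry.
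\end{enumerate}
\end{example}

\section{Three values and five values}\label{sec:few}

Let $\|x\|$ be the distance from $x$ to $\Z$, and let $\theta$ be as in (F4). Define
\begin{equation}\label{eq:three}
\pi(x):=\begin{cases}
0&\text{if }\theta(x)\ge\|x\|,\\
1&\text{if }\theta(x)\le-\|b-x\|,\\
\half&\text{otherwise.}
\end{cases}
\end{equation}
The first two cases exclude each other, as $\|x\|+\|b-x\|\ge\|b\|>0$.

\begin{prop}\label{prop:three}
The function \eqref{eq:three} is a facet for $I_b$.
\end{prop}

\begin{proof}
The set $S:=\{x:\theta(x)\ge\|x\|\}$ contains $\Z$ and is closed under addition. The function $\pi$ is $0$ on $S$, $1$ on $b-S$ and $\half$ elsewhere, so it is periodic and symmetric. Let $x_1+x_2+x_3=b$. Either two of these points lie in $S$, in which case the third has value $1$, or two of them have value at least $\half$. Hence $\pi$ is minimal.

Let $\pi'$ be minimal with $E(\pi)\subseteq E(\pi')$. By Lemma~\ref{lem:zero} and symmetry, $\pi'=\pi$ on $S\cup(b-S)$. The other points $x$ are those for which $(x,\theta(x))$ lies in
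\[
\Omega:=\{(x,t)\in\R^2:-\|b-x\|<t<\|x\|\}.
\]
This set is open and connected, being the region between two disjoint continuous graphs.

Take $(x_0,t_0)\in\Omega$. The set $\{(y,t)\in\Omega:t-t_0>|y-x_0|\}$ is open and nonempty, so by (F4) it contains a point $(y,\theta(y))$. Then
\[
U:=\{(x,t)\in\Omega:\theta(y)-t>|y-x|\}
\]
is an open neighborhood of $(x_0,t_0)$. If $(x,\theta(x))\in U$, then $y-x\in S$ and $\pi(x)=\pi(y)=\half$, so $\pi'(x)=\pi'(y)$ by Lemma~\ref{lem:zero}.

We have covered $\Omega$ by open sets, on each of which $\pi'(x)$ is the same for all points $(x,\theta(x))$. If two of these sets meet, they share a point of the graph of $\theta$, and their constants agree. Since $\Omega$ is connected, $\pi'$ is constant on $\pi^{-1}(\half)$. This set contains $b/2$, so the constant is $\half$. Thus $\pi'=\pi$, and (F2) applies.
\end{proof}

\begin{prop}\label{prop:gap}
Let $\pi$ be a minimal function that is continuous at some point and whose range is not dense in $[0,1]$. Then, for some $\epsilon>0$, the set $\{x:\pi(x)<\epsilon\}$ is finite modulo $1$. If in addition $\pi$ has three values, then it is not extreme.
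\end{prop}

\begin{proof}
Let $(t,t+\epsilon)\subseteq[0,1]$ be an interval that contains no value of $\pi$. Put $A:=\{x:\pi(x)<\epsilon\}$ and $L:=\{x:\pi(x)\le t\}$. Subadditivity gives $L+A\subseteq L$. Hence $L+\Sigma\subseteq L$, where $\Sigma$ is the semigroup generated by $A$. As $0\in L$ and $b\notin L$, we obtain $\pi\le t$ on $\Sigma$ and $\pi\ge t+\epsilon$ on $b-\Sigma$. An infinite subsemigroup of $\R/\Z$ is dense, since its closure is an infinite closed subgroup. So if $A$ were infinite modulo $1$, then $\pi$ would have no point of continuity.

Now assume that the range is $\{0,\half,1\}$. The semigroup $H:=\pi^{-1}(0)$ is finite modulo $1$, so it is a group, and $\pi^{-1}(1)=b+H$. Choose $x_0\notin H\cup(b+H)$ with $2x_0-b\notin H$. Let $\phi$ be $\frac16$ on $x_0+H$, $-\frac16$ on $b-x_0+H$, and $0$ elsewhere. The functions $\pi\pm\phi$ are symmetric, invariant under translation by $H$, zero on $H$, and at least $\frac13$ outside $H$. By Theorem~\ref{th:minimal} both are minimal.
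\end{proof}

The first statement shows that the range in Example~\ref{ex:sets}(3) also forces discontinuity at every point.

For the step function, let
\[
A:=\Bigl(\tfrac{b-1}2,0\Bigr)\cup\Bigl(0,\tfrac b4\Bigr)\cup\Bigl(\tfrac b4,\tfrac b2\Bigr)\cup\Bigl\{\tfrac{3b}4\Bigr\}.
\]
The sets $A$, $b-A$ and $\{0,b,\frac{b-1}2,\frac b2\}$ partition the interval $[\frac{b-1}2,\frac{b+1}2)$. Define a periodic function by
\begin{equation}\label{eq:five}
\pi(0):=0,\quad \pi(b):=1,\quad \pi\bigl(\tfrac{b-1}2\bigr)=\pi\bigl(\tfrac b2\bigr):=\half,\quad
\pi:=\tfrac13\text{ on }A,\quad \pi:=\tfrac23\text{ on }b-A .
\end{equation}

\begin{prop}\label{prop:five}
The function \eqref{eq:five} is a facet for $I_b$.
\end{prop}

\begin{proof}
The function is symmetric and is at least $\frac13$ outside $\Z$, so it is minimal. Let $\pi'$ be minimal with $E(\pi)\subseteq E(\pi')$, and put $\phi:=\pi'-\pi$. If $x_1,x_2,x_3\in A$ and $x_1+x_2+x_3\equiv b$, then $(x_1,x_2)\in E(\pi)$ and
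\begin{equation}\label{eq:triple}
\phi(x_1)+\phi(x_2)+\phi(x_3)=0 .
\end{equation}
If the three points are interior to $A$, then (F3) shows that $\phi$ is affine near $x_1$.

For $x_1\in(\frac{b-1}2,0)$ take $x_2=x_3=\frac{b-1-x_1}2$, and for $x_1\in(\frac b4,\frac b2)$ take $x_2=x_3=\frac{b-x_1}2$. In both cases $x_2$ lies in the same interval as $x_1$. So $\phi$ is affine on each of these two intervals, and by \eqref{eq:triple} it vanishes at $\frac{b-1}3$ and at $\frac b3$. We can therefore write
\[
\phi(x)=\alpha\bigl(x-\tfrac{b-1}3\bigr)\ \text{ on }\bigl(\tfrac{b-1}2,0\bigr),\qquad
\phi(x)=\beta\bigl(x-\tfrac b3\bigr)\ \text{ on }\bigl(\tfrac b4,\tfrac b2\bigr).
\]
The second formula also holds on $(0,\frac b4)$, because there $\frac{b-x}2\in(\frac b4,\frac b2)$ and $\phi(x)=-2\phi(\frac{b-x}2)$.

The triple $(\frac{3b}4,\frac b8,\frac b8)$ now gives $\phi(\frac{3b}4)=\frac{5b}{12}\beta$. For all small $\epsilon>0$, the triple $(\frac{3b}4,\frac b4+\epsilon,-\epsilon)$ then gives
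\[
\tfrac b3\,\beta+\tfrac{1-b}3\,\alpha+(\beta-\alpha)\epsilon=0 .
\]
Hence $\alpha=\beta=0$, and $\phi=0$ on $A$. By symmetry $\phi=0$ on $b-A$, and all minimal functions agree at the four remaining points. We conclude by (F2).
\end{proof}

Since a finite admissible set has odd cardinality, Propositions~\ref{prop:three}--\ref{prop:five} prove Theorem~\ref{th:few}.

\section{The construction}\label{sec:construction}

Fix an admissible set $V$. We construct a minimal function $\pi$ with range $V$ such that every minimal $\pi'$ with $E(\pi)\subseteq E(\pi')$ has the form $f\circ\pi$ with $f\in K(V)$. There are two ingredients. On a small subgroup $G$ of $\R$, the function realizes the inequalities that define $K(V)$. On a small semigroup $S$ it vanishes, and $S$ is rich enough for Lemma~\ref{lem:zero} to tie together any two points with the same value.

\paragraph{The group and the semigroup.}
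Let $D:=\Q+\Q b$ and $P:=C\times C$, where $C$ is the middle-thirds Cantor set. Fix a continuous map from $C$ onto $[0,1]$, and let $\xi:P\to[0,1]$ be this map applied to the first coordinate.

Our semigroup will have measure zero, although $S-S$ contains an interval. Semigroups of this kind go back to Haight~\cite{Haight}. We obtain one by a category argument, in the spirit of Mycielski~\cite{Myc} and K\"orner~\cite{Korner}.

\begin{lemma}\label{lem:generic}
There is a continuous function $z:P\to\R$ such that the set $N$ of all numbers
\begin{equation}\label{eq:sum}
\sum_{i=1}^k\bigl(\lambda_iz(p_i)+\mu_i\xi(p_i)\bigr),\qquad
k\ge1,\quad p_i\in P\text{ distinct},\quad \lambda_i\in\Q\setminus\{0\},\quad \mu_i\in\Q,
\end{equation}
has measure zero and is disjoint from $D$.
\end{lemma}

\begin{proof}
Fix $k$, the coefficients $\lambda_i,\mu_i$, disjoint nonempty clopen sets $U_1,\dots,U_k\subseteq P$, a point $d\in D$ and an integer $m\ge1$. For a continuous function $z$, let $Y(z)$ be the compact set of all sums \eqref{eq:sum} with $p_i\in U_i$. Let $O$ be the set of those $z$ for which $Y(z)$ avoids $d$ and has measure less than $1/m$. We show that $O$ is open and dense in the Banach space of continuous functions on $P$.

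The set $Y(z')$ lies within distance $\|z-z'\|_\infty\sum_i|\lambda_i|$ of $Y(z)$. As $Y(z)$ is compact, the measure of its $\epsilon$-neighborhood tends to the measure of $Y(z)$ when $\epsilon\to0$. So $O$ is open.

Given $z$, approximate $\lambda_iz+\mu_i\xi$ uniformly on $U_i$ by a locally constant function $\gamma_i$. The set $\gamma_1(U_1)+\dots+\gamma_k(U_k)$ is finite, and after adding a small constant to $\gamma_1$ it avoids $d$. Put $z':=(\gamma_i-\mu_i\xi)/\lambda_i$ on $U_i$ and $z':=z$ elsewhere. Then $z'\in O$, and $z'$ is as close to $z$ as we wish.

There are countably many sets $O$, so by Baire's theorem some $z$ belongs to all of them. For this $z$ every set $Y(z)$ has measure zero and avoids $D$. Distinct points of $P$ have disjoint clopen neighborhoods, so these countably many sets cover $N$.
\end{proof}

Fix such a function $z$. For $c\in C$ put $e_c:=z(c,0)$ and $e'_c:=z(c,1)$. By the lemma, all these numbers are linearly independent over $\Q$ modulo $D$. Let $G$ be the rational vector space that they span together with $D$. Let $P':=C\times(C\setminus\{0,1\})$, and let $S$ be the set of all finite sums, including the empty sum, of the \emph{generators}
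\[
z(p)\quad\text{and}\quad z(p)+\xi(p),\qquad p\in P'.
\]
Both $G$ and $S$ are $\sigma$-compact. The set $G+S$ is contained in $D\cup(D+N)$, so it has measure zero. The parameters that define $G$ lie outside $P'$, so the lemma also gives:
\begin{equation}\label{eq:free}
\text{no sum \eqref{eq:sum} with all $p_i\in P'$ belongs to $G$.}
\end{equation}
In particular $S\cap G=\{0\}$. For $x\in\R$ define
\[
T(x):=\{g\in G:x-g\in S\}.
\]
Then $T(g)=\{g\}$ for $g\in G$. Moreover $T(x+1)=T(x)+1$ and $T(x)+T(y)\subseteq T(x+y)$ for all $x,y\in\R$.

\begin{lemma}\label{lem:link}
If $0\le x-x'\le1$, there are $s,s'\in S$ such that $x+s=x'+s'$ and $T(x+s)=T(x)\cup T(x')$.
\end{lemma}

\begin{proof}
The set $P'':=\{p\in P':\xi(p)=x-x'\}$ is uncountable. For $p\in P''$, the generators $s=z(p)$ and $s'=z(p)+\xi(p)$ satisfy $x+s=x'+s'$, and hence $T(x+s)\supseteq T(x)\cup T(x')$. Suppose that this inclusion is strict for every $p\in P''$. Choose $g_p\in T(x+z(p))$ outside $T(x)\cup T(x')$. Write $x+z(p)-g_p$ as a sum of generators and collect terms:
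\begin{equation}\label{eq:rep}
x-g_p=-z(p)+\sum_{q\in F_p}\bigl(\lambda_{pq}z(q)+\mu_{pq}\xi(q)\bigr).
\end{equation}
Here $F_p\subseteq P'$ is the finite set of parameters that are used, and $\lambda_{pq}\ge1$ and $\mu_{pq}$ are integers. We have $p\notin F_p$. Otherwise we could delete $z(p)$ or $z(p)+\xi(p)$ from the sum of generators, and obtain $x-g_p\in S$ or $x'-g_p\in S$.

The $\Delta$-system lemma \cite[Theorem~9.18]{Jech} states that an uncountable family of finite sets has an uncountable subfamily in which all pairwise intersections are equal. Apply it to the sets $F_p\cup\{p\}$, and let $F$ be the common intersection. Discard the finitely many indices $p$ that lie in $F$. There are only countably many possibilities for $(\lambda_{pq},\mu_{pq})_{q\in F}$, so two of the remaining indices $p\ne p'$ have the same coefficients on $F$.

Subtract the two equations \eqref{eq:rep}. The terms with $q\in F$ cancel. The other terms, which include $-z(p)$ and $z(p')$, have distinct parameters in $P'$ and nonzero coefficients of $z$. Their sum is $g_{p'}-g_p\in G$, which contradicts \eqref{eq:free}.
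\end{proof}

\paragraph{The function on $G$.}
Let
\[
V_3:=\{(u,v,w)\in V^3:u\le\half,\ v\le\half,\ u+v+w\ge1\},
\]
and fix a map $c\mapsto(u_c,v_c,w_c)$ from $C$ onto $V_3$. If $V$ is analytic, then so is $V_3$, and we take this map to be Borel. This is possible because a nonempty analytic set is a continuous image of the Baire space, which is Borel isomorphic to $C$; see~\cite{Kechris}.

For $c\in C$ define $\psi_c:\Q^2\setminus\{0\}\to V$ according to the signs of the two coordinates:
\[
\begin{array}{c|cccccccc}
\text{signs}&(+,0)&(0,+)&(-,-)&(-,0)&(0,-)&(+,+)&(+,-)&(-,+)\\ \hline
\psi_c&u_c&v_c&w_c&1-u_c&1-v_c&1-w_c&\half&\half
\end{array}
\]
Every $g\in G$ has a unique expansion $g=d+\sum_c(\lambda_ce_c+\lambda'_ce'_c)$ with $d\in D$ and finitely many nonzero rational coefficients. If $g\notin D$, let $c$ be the largest element of $C$ with $(\lambda_c,\lambda'_c)\ne0$, and set $\pi_0(g):=\psi_c(\lambda_c,\lambda'_c)$. On $D$, let $\pi_0$ be $0$ on $\Z$, $1$ on $b+\Z$, and $\half$ elsewhere. Note that
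\begin{equation}\label{eq:realize}
\pi_0(e_c)=u_c,\qquad \pi_0(e'_c)=v_c,\qquad \pi_0(b-e_c-e'_c)=w_c .
\end{equation}

\begin{lemma}\label{lem:seed}
The function $\pi_0:G\to V$ is periodic, symmetric and subadditive.
\end{lemma}

\begin{proof}
Periodicity is clear. Symmetry holds because the values of $\psi_c$ at opposite sign patterns add up to $1$.

We first show that $\psi_c(m_1)+\psi_c(m_2)+\psi_c(m_3)\ge1$ for nonzero vectors with $m_1+m_2+m_3=0$. We may assume that no two of them have opposite patterns, and that $\psi_c(m_1),\psi_c(m_2)<\half$. Then $m_1$ and $m_2$ have patterns among $(+,0)$, $(0,+)$, $(+,+)$ and $(-,-)$.
\begin{enumerate}
\item Assume that neither pattern is $(-,-)$. The pattern of $m_1+m_2=-m_3$ differs from those of $m_1$ and $m_2$, so these must be $(+,0)$ and $(0,+)$. The three values are then $u_c,v_c,w_c$.
\item Assume that $m_1$ has pattern $(-,-)$. Neither $m_2$ nor $m_3$ has pattern $(+,+)$, and therefore $m_2$ does not have pattern $(-,-)$. Say $m_2$ has pattern $(+,0)$; the case $(0,+)$ is analogous. Then $m_3$ has pattern $(0,+)$ or $(-,+)$, and $\psi_c(m_3)\ge v_c$. The sum is at least $w_c+u_c+v_c$.
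\end{enumerate}

Now let $g_1,g_2,g_3\in G$ have sum $b$. We show that their values add up to at least $1$. If all three lie in $D$, then either one of them is an integer and symmetry applies, or all three values are at least $\half$. Otherwise, let $c$ be the largest index that occurs in any of the three expansions. The three coefficient vectors at $c$ add up to zero. If one of them vanishes, the other two are opposite and nonzero, and contribute $1$. If none vanishes, the inequality proved above applies.
\end{proof}

\paragraph{The function on $\R$.}
Define $\rho:\R\to V$ by
\[
\rho(x):=\begin{cases}
1&\text{if }T(x)\text{ is empty},\\
\min\{\pi_0(g):g\in T(x)\}&\text{if }T(x)\text{ is finite and nonempty},\\
0&\text{if }T(x)\text{ is infinite}.
\end{cases}
\]
An infimum in the last case might not belong to $V$, which is why we use $0$. The function $\rho$ is periodic, vanishes on $S$, and equals $\pi_0$ on $G$.

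It is also subadditive. If $T(x)$ or $T(y)$ is empty, then $\rho(x)+\rho(y)\ge1\ge\rho(x+y)$. If $T(x+y)$ is infinite, then $\rho(x+y)=0$. In the remaining case, the inclusion $T(x)+T(y)\subseteq T(x+y)$ shows that all three sets are finite and nonempty, and Lemma~\ref{lem:seed} gives $\rho(x+y)\le\rho(x)+\rho(y)$.

In particular $\rho(x)+\rho(b-x)\ge\rho(b)=1$, so the following cases exclude each other:
\[
\pi(x):=\begin{cases}
\rho(x)&\text{if }\rho(x)<\half,\\
1-\rho(b-x)&\text{if }\rho(b-x)<\half,\\
\half&\text{otherwise.}
\end{cases}
\]
This way of making a function symmetric is familiar from approximation results; see for instance~\cite{LB}. The function $\pi$ takes its values in $V$, vanishes on $S$, and equals $\pi_0$ on $G$.

\begin{prop}\label{prop:min}
The function $\pi$ is minimal for $I_b$, and its range is $V$.
\end{prop}

\begin{proof}
By construction $\pi$ is periodic and symmetric, and $\pi(0)=0$. In each of the three cases of the definition we have $\pi(x)\ge1-\rho(b-x)$. Let $x_1+x_2+x_3=b$. If two of the three values are at least $\half$, there is nothing to prove. Otherwise we may assume $\pi(x_1),\pi(x_2)<\half$. Then $\pi=\rho$ at these two points, and
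\[
\pi(x_3)\ge1-\rho(x_1+x_2)\ge1-\pi(x_1)-\pi(x_2).
\]
So $\pi$ is minimal. For every $w\in V$ we have $(\half,\half,w)\in V_3$, and $w$ is attained by \eqref{eq:realize}.
\end{proof}

\begin{prop}\label{prop:ext}
If $V$ is rigid, then $\pi$ is extreme. If $V$ is strongly rigid, then $\pi$ is a facet.
\end{prop}

\begin{proof}
Let $\pi'$ be any minimal function with $E(\pi)\subseteq E(\pi')$.

\begin{claim}\label{cl:level}
If $\pi(x)=\pi(x')$, then $\pi'(x)=\pi'(x')$.
\end{claim}

\begin{cpf}
By symmetry and periodicity we may assume that the common value $v$ is at most $\half$ and that $0\le x-x'\le1$. Take $s,s'$ from Lemma~\ref{lem:link}. The equality $T(x+s)=T(x)\cup T(x')$ gives
\[
\rho(x+s)=\min\{\rho(x),\rho(x')\}.
\]
If $v<\half$, then $\rho(x)=\rho(x')=v$, and so $\pi(x+s)=v$. If $v=\half$, then $\rho(x),\rho(x')\ge\half$, so $\pi(x+s)\ge\half$, while $\pi(x+s)\le\pi(x)+\pi(s)=\half$. In both cases $\pi$ has the value $v$ at $x$, at $x'$ and at $x+s=x'+s'$. Since $\pi(s)=\pi(s')=0$, Lemma~\ref{lem:zero} yields $\pi'(x)=\pi'(x+s)=\pi'(x'+s')=\pi'(x')$.
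\end{cpf}

Therefore $\pi'=f\circ\pi$ for a function $f:V\to\R_+$.

\begin{claim}\label{cl:K}
The function $f$ belongs to $K(V)$ and solves \eqref{eq:cauchy}.
\end{claim}

\begin{cpf}
Since $\pi$ and $\pi'$ are minimal, $f(0)=0$ and $f(v)+f(1-v)=1$. By \eqref{eq:realize}, every triple in $V_3$ is the triple of values of $\pi$ at three points with sum $b$. Hence
\begin{equation}\label{eq:V3}
f(u)+f(v)+f(w)\ge1\qquad\text{for all }(u,v,w)\in V_3 .
\end{equation}
If $u+v+w=1$, the first two of these points form a pair in $E(\pi)\subseteq E(\pi')$, so equality holds in \eqref{eq:V3}. Every triple from $V$ with sum $1$ belongs to $V_3$ after reordering, and \eqref{eq:cauchy} follows.

A triple with sum at least $1$ that cannot be reordered into $V_3$ has two entries greater than $\half$. For such an entry $w$, \eqref{eq:V3} applied to $(0,\half,w)$ gives $f(w)\ge\half$. So the required inequality holds for these triples too.
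\end{cpf}

If $V$ is strongly rigid, Claim~\ref{cl:K} gives $f=\id$, and $\pi$ is a facet by (F2). Suppose that $V$ is rigid and that $\pi$ is the average of valid functions $\pi_1,\pi_2$. By (F1) and the two claims, $\pi_i=f_i\circ\pi$ with $f_i\in K(V)$. As $\pi$ has range $V$, the average of $f_1$ and $f_2$ is $\id$. Hence $f_1=f_2$ and $\pi_1=\pi_2$.
\end{proof}

\begin{prop}\label{prop:reg}
The graph of $\pi$ is dense in $\R\times V$, and $\pi=\half$ almost everywhere. If $V$ is analytic, then $\pi$ is Borel.
\end{prop}

\begin{proof}
Given $w\in V$, choose $c$ with $w_c=w$. Then $\pi=w$ on the dense set $D-e_c-e'_c$. Next, $\rho=1$ outside the null set $G+S$, so $\pi=\half$ outside the union of $G+S$ and $b-(G+S)$.

Let $V$ be analytic. It is enough to prove that $\rho$ is Borel. By \cite[Theorem~14.12]{Kechris}, a function between Polish spaces is Borel if its graph is analytic. Fix $d\in D$ and nonzero vectors $(\lambda_i,\lambda'_i)\in\Q^2$, $i=1,\dots,k$. The map
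\[
(c_1,\dots,c_k)\mapsto\Bigl(d+\sum_i(\lambda_ie_{c_i}+\lambda'_ie'_{c_i}),\ \psi_{c_k}(\lambda_k,\lambda'_k)\Bigr)
\]
is Borel on $\{c_1<\dots<c_k\}\subseteq C^k$. The graph $\Gamma$ of $\pi_0$ is the union of the countably many images of these maps and of a countable set. So $\Gamma$ is analytic.

For $m\ge1$ let $X_m:=\{x:|T(x)|\ge m\}$. This is the projection of the $\sigma$-compact set of all $(x,g_1,\dots,g_m)$ with distinct $g_i\in G$ and $x-g_i\in S$, so it is Borel. We have $\rho=1$ outside $X_1$ and $\rho=0$ on $\bigcap_mX_m$. For $x\in X_m\setminus X_{m+1}$, the equality $\rho(x)=t$ holds if and only if there are $(g_1,t_1),\dots,(g_m,t_m)\in\Gamma$ such that the $g_i$ are distinct, $x-g_i\in S$ for all $i$, and $t=\min_it_i$. This is an analytic condition on $(x,t)$. Hence the graph of $\rho$ is analytic.
\end{proof}

Since the range of a Borel function is always analytic, Propositions~\ref{prop:necessary} and~\ref{prop:min}--\ref{prop:reg} prove Theorem~\ref{th:main}.

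\begin{remark}
The ranges of extreme functions are the same for any number $n$ of rows. Theorem~\ref{th:minimal}, (F1) and the first part of Proposition~\ref{prop:necessary} hold for functions on $\R^n$ with $b\in\R^n\setminus\Z^n$. Conversely, assume $b_1\notin\Z$ and let $\pi$ be extreme for the single row with right-hand side $b_1$. The function $x\mapsto\pi(x_1)$ is minimal and has the same range. If it is the average of two minimal functions, both vanish on the subgroup $\{x:x_1=0\}$. By subadditivity they depend only on $x_1$, and therefore they coincide.
\end{remark}

\end{document}
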